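# Can a Model Be Independent of Every Training Domain: A Sequential Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic bounds for domain generalization ask a learner to reduce the mutual information $I(W;D_i)$ between its output and each training domain. We ask whether an accurate learner can make all of these quantities exactly zero, under every distribution of domains. With a fixed number of domains it cannot. With a random number $\tau$ it can, and we determine the price. For every finite class of VC dimension $d$ and every sufficiently small excess risk $\epsilon$, the optimal worst-case tail is $\mathbb P\{\tau>t\}\asymp\min\{1,\sqrt{d/(\epsilon^2t)}\}$, with universal constants. Thus the ordinary sample complexity suffices in the median, although no such learner has a uniformly bounded $\mathbb E\sqrt\tau$. A binary class admits such learners with distribution-free control of $\tau$ if and only if its Littlestone dimension is finite. The constructions cancel the influence of each domain by passing it to later domains along an infinite tree.

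## I. Introduction

A model trained on several domains should retain what they share and discard what is peculiar to each. Dong et al. [1] express this goal through the mutual information $I(W;D_i)$ between the model $W$ and the $i$-th training domain. In their analysis it controls the source-domain generalization gap, and it determines whether representation matching carries over to test domains. They treat it as a training objective, to be minimized together with the risk.

One may worry that driving every $I(W;D_i)$ to zero prevents learning. The answer offered in [1] is that the parity of fair bits is independent of each bit, yet depends on the whole sequence. However, this example needs the bits to be fair, and a learner does not know the distribution of its domains. This suggests a question: *can an accurate learner be exactly independent of each training domain, whatever that distribution is?*

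There is an apparent obstruction. Suppose that the domains are $m$ bits of bias $p$, and let $F(p)$ be the probability of some output. Then $F'(p)$ is the sum of the effects of the individual bits on that probability. If each effect vanishes for all $p$, then $F$ is constant. We show that this obstruction disappears when the number of domains is random and sufficiently heavy-tailed. Our contributions are:

- **Optimal cost.** Every finite class has an accurate learner with $I(W;D_i)=0$ for all $i$ and all distributions. At high accuracy, we determine the entire tail of the number of domains up to universal constants.
- **Characterization.** An infinite class admits such learners with a $t^{-1/2}$ tail if its Littlestone dimension is finite. Otherwise no distribution-free tail bound is possible.
- **General transformations.** Every purely differentially private algorithm with finite range can be made independent of each input without changing its output law. The atoms of an unknown distribution can also be discovered with exact independence.

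The guarantee covers every domain that the learner reads. No auxiliary data are used.

## II. Problem Setting

Let $\mathcal X$ be countable, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $\ell(w,z)$ be the 0-1 loss of a predictor $w$ on $z=(x,y)$. A domain $D$ is a distribution of examples. Domains $D_1,D_2,\dots$ are drawn from an unknown law $\nu$, and $S_i$ is a nonempty i.i.d. sample of fixed size from $D_i$. Write $L_D(w)=\mathbb E_{Z\sim D}\,\ell(w,Z)$ and $L(w)=\mathbb E_{D\sim\nu}L_D(w)$. The letter $C$ denotes universal constants, and a *sign* is a random variable in $\{-1,1\}$.

**Main Assumptions.** The domains are i.i.d., and $\nu$ is arbitrary. A *procedure* has a random seed and reads an i.i.d. stream $U_1,U_2,\dots$ in a standard Borel space. It stops at an almost surely finite stopping time $\tau$ and outputs a function $W$ of the seed and $U_1,\dots,U_\tau$.

An *$\epsilon$-learner* is a procedure on $U_i=(D_i,S_i)$ whose output $W\in\{0,1\}^{\mathcal X}$ satisfies
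$$\mathbb E L(W)\le\inf_{h\in\mathcal H}L(h)+\epsilon\qquad\text{for every }\nu .$$
Our lower bounds allow the learner to see $D_i$ itself. Our algorithms use only one example from each $S_i$, so the results also apply to ordinary supervised learning.

**Blind Learning.** A procedure is *blind* if $W$ is independent of $U_i$ for every $i$ and every law of the stream. Its *cost* is the least $N$ such that, under every law,
$$\mathbb P\{\tau>t\}\le\sqrt{N/t}\qquad\text{for all }t>0.$$
A procedure that always reads $m$ items has cost $m$. A procedure of cost $N$ stops within $N/\delta^2$ items with probability at least $1-\delta$.

**Problem II.1.** Determine $N^*(\mathcal H,\epsilon)$, the infimum of the costs of blind $\epsilon$-learners.

For a blind learner, $(W,D_i,S_i)$ has the same law as $W$ paired with a fresh test domain and sample. Hence $\mathbb EL_{D_i}(W)=\mathbb EL(W)$. Also, for any encoder determined by $W$, the training proxy $I(R_i;D_i)$ of [1] equals the test-domain representation shift $I(R;D)$.

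Independence persists conditionally on domain $i$ having been read. Indeed, $U_i$ is independent of the event $\{\tau<i\}$ together with the output on that event, and we may subtract this part of the joint law.

## III. Generalization Analysis

### A. Trading Information for Stopping Time

An accurate learner must either retain information about its first $t$ domains or sometimes read beyond them.

**Theorem III.1.** *Let $\mathcal H$ shatter $d\ge1$ points, and let $0<\epsilon\le1/10$. There is a prior on $\nu$ such that every $\epsilon$-learner and every integer $t\ge1$ satisfy*
$$\mathbb E_\nu\Big[\sum_{i=1}^t\sqrt{2I(W;D_i)}+\mathbb P\{\tau>t\}\sqrt{d(t+d/\epsilon^2)}\Big]\ge\frac d{48\epsilon},$$
*where the quantities inside the brackets are computed under $\nu$.*

If $\tau=m$ is fixed, then $I(W;D_i)=\Omega(d^2/(\epsilon m)^2)$ for some $i$ and $\nu$. If the learner is blind, then
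$$\mathbb E_\nu\,\mathbb P\{\tau>t\}\ge\frac1{48}\sqrt{\frac d{d+\epsilon^2t}},\tag{1}$$
and consequently $\sup_\nu\mathbb E\sqrt\tau=\infty$.

### B. Finite Classes

The lower bound (1) is attained up to a constant factor.

**Theorem III.2.** *Let $\mathcal H$ be finite with VC dimension $d\ge1$. There is a constant $C_{\mathcal H}$ such that, for $0<\epsilon\le1/10$,*
$$\frac d{2304\,\epsilon^2}\le N^*(\mathcal H,\epsilon)\le\min\Big\{\frac{Cd}{\epsilon^2}+\frac{C_{\mathcal H}}\epsilon,\ \frac{C\log^2|\mathcal H|}{\epsilon^2}\Big\}.$$

The first upper bound gives $N^*\asymp d/\epsilon^2$ for all sufficiently small $\epsilon$. This is the sample complexity of agnostic learning with no information constraint. The second upper bound has no class-dependent constant.

> At high accuracy, a blind learner that stops with probability $1-\delta$ needs $\Theta(d/(\epsilon\delta)^2)$ domains, for every $\delta\le1/100$.

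### C. Infinite Classes

The Littlestone dimension of $\mathcal H$ is the supremum of the depths of complete binary trees with a point at each internal node, such that each path, read as a labeling, agrees with some $h\in\mathcal H$.

**Theorem III.3.** *If $\mathcal H$ has finite Littlestone dimension, then $N^*(\mathcal H,\epsilon)<\infty$ for every $\epsilon>0$. Otherwise, every blind $\epsilon$-learner satisfies*
$$\sup_\nu\mathbb P\{\tau>t\}\ge1-2\epsilon\qquad\text{for every }t.$$

Together with (1), this leaves no intermediate rates when $|\mathcal H|\ge2$ and $\epsilon\le1/10$.

> The optimal distribution-free tail either has order $t^{-1/2}$ or does not tend to zero.

## IV. Inter-domain Influence Cancellation

### A. The Eraser

Our basic tool is a fair sign that is correlated, by a prescribed amount, with each of the first $M$ items and is independent of every other single item. Arrange the positive integers in a forest with roots $1,\dots,M$, where $v$ has children $M+2v-1$ and $M+2v$. Level $j\ge0$ has $M2^j$ vertices. Let $a_n$ be the expected absolute value of the average of $n$ independent fair signs.

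**Algorithm 1 (Eraser).** The parameters are $M$, a measurable function $\phi$ with values in $[0,1]$, and a strength $\alpha$ with $|\alpha|\le1/(6\sqrt M)$.

1. Draw a level $J=j$ with probability $\pi_j=(1-2^{-1/2})2^{-j/2}$. Put $n=M2^j$.
2. For each vertex $v$ at level $j$, independently choose a uniform child $v'$, and draw a sign $\xi_v$ with mean $\phi(U_v)-\phi(U_{v'})$.
3. Output a sign $\Xi$ with mean $\dfrac{\alpha2^{-j}}{\pi_ja_n}\operatorname{sgn}\big(\sum_v\xi_v\big)$, where $\operatorname{sgn}0=0$.

**Theorem IV.1.** *The eraser is well defined. It reads $T=M(2^{J+2}-1)$ items and has cost at most $4M$. Under every law of the stream, $\mathbb E[\Xi\mid J]=0$ and*
$$\mathbb E[\Xi\mid U_i]=\alpha\,\mathbf 1\{i\le M\}\big(\phi(U_i)-\mathbb E\phi(U_1)\big).\tag{2}$$

Take $M=1$ and $\alpha=1/6$, and randomly round $\phi(U_1)-6\Xi$ to a variable $V\in\{-7,7\}$ with the same conditional mean. Then
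$$\mathbb E[V\mid U_i]=\mathbb E[V\mid J]=\mathbb E\phi(U_1)\qquad\text{for all }i.$$
Since $V$ takes only two values, it is independent of each $U_i$, and also of $J$. We call this unbiased estimator the *blind coin* for $\phi$.

The derivative argument of the introduction fails for the blind coin because the effects, summed over items and levels, do not converge absolutely.

### B. Algorithm Design

For richer outputs, we propose a candidate using half of the stream. An eraser on the other half decides whether to accept it, and cancels the influence of the proposal when the halves are swapped at random.

An algorithm $A$ is *$\kappa$-differentially private* if $A(w\mid s)\le e^\kappa A(w\mid s')$ whenever the inputs $s,s'$ differ in one entry.

**Theorem IV.2.** *Let $A$ be a $\kappa$-differentially private algorithm with $m$ inputs and finite range, where $0<\kappa\le1$. There is a blind procedure of cost at most $C(m+m^2\kappa^2)$ whose output has exactly the law of $A(U_1,\dots,U_m)$, under every law of the stream.*

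This does not suffice for Theorem III.3, because some classes of Littlestone dimension two have no purely private learner [12]. We must also be able to output a value that is known only because it appeared in the stream. Write $\bot$ for a failure symbol.

**Theorem IV.3.** *There is a blind procedure of cost at most $C$ which, under every law of the stream, outputs each atom $w$ with probability $\mathbb P\{U_1=w\}^2/6$, and otherwise outputs $\bot$.*

Our learner for a Littlestone class applies this sampler to a stream of hypotheses. It then selects from the resulting list using Theorem IV.2.

## V. Related Works

**Exact Independence.** The closest notion is the perfect sample privacy of Rassouli, Rosas and Gündüz [5], which requires a release to be independent of each sample. Their mechanisms are built from a given joint law, and independence holds under that law. The parity example in [1] and the construction of Harutyunyan et al. [4] also concern one fixed distribution. To our knowledge, accurate learners that are independent of every input under all i.i.d. laws have not been constructed before.

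**Information and Privacy.** The quantities $I(W;D_i)$ come from individual-sample generalization bounds [2], [3]. The fixed-sample case of Theorem III.1 is a fingerprinting bound, of the kind applied to mutual information by Livni [7]. We use the Beta prior of Steinke and Ullman [6]; the stopping-time term is new. Littlestone dimension characterizes approximately private learning [8], [9] and learning with bounded mutual information [10], [11]. Those results allow positive dependence on each input. Our proofs use global stability from [9] and adapt the Ramsey argument of [8].

**Sequential Simulation.** Stein [15] used sequential sampling to obtain an exact invariance that Dantzig [14] had ruled out for fixed samples. The blind coin is a Bernoulli factory [16] with an added independence requirement. It uses von Neumann's symmetrization of biased coins and a random level in the manner of Rhee and Glynn [17]. Our sampler's proposal is related to Haldane's inverse sampling [18]. A critical square-root moment also appears in the finitary codings studied by Harvey and Peres [19].

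## VI. Conclusion

The limit $I(W;D_i)=0$ suggested by [1] is attainable without knowing the distribution of domains. It requires a stopping time with a square-root tail, and uniform guarantees exist exactly for Littlestone classes. Two quantitative questions remain open. Our constant $C_{\mathcal H}$ can be exponential in $|\mathcal H|$, so the optimal cost at moderate accuracy is undetermined. For infinite classes of finite Littlestone dimension, we obtain the optimal tail exponent but not the optimal cost.

## Appendix A. Prerequisite Definitions and Lemmas

We use the following known results.

**(F1)** [2] If $f$ is 1-subgaussian under $P_XP_Y$, its means under $P_{X,Y}$ and $P_XP_Y$ differ by at most $\sqrt{2I(X;Y)}$.

**(F2)** [20, Ch. 8] Let a centered process $G$ be indexed by finitely many binary functions forming a class of VC dimension at most $d$. If its increments are $\sigma\|f-f'\|_{L^2(q)}$-subgaussian for a probability measure $q$, then $\mathbb E\max_{f,f'}|G_f-G_{f'}|\le C\sigma\sqrt d$. This is Dudley's inequality with the VC covering bound.

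**(F3)** [9] Let $\mathcal H$ have finite Littlestone dimension, and let $\gamma>0$. There are $s\in\mathbb N$, $\eta>0$ and a randomized algorithm on $s$ examples with the following property. Under every realizable distribution, some predictor of risk at most $\gamma$ is output with probability at least $\eta$.

**(F4)** (Shelah; see [8].) If $\mathcal H$ has infinite Littlestone dimension, then for every $K$ there are points $x_1,\dots,x_K$ and $h_1,\dots,h_K\in\mathcal H$ with $h_j(x_i)=\mathbf 1\{i\le j\}$.

Hölder's inequality gives
$$\mathbb E|A|\ge\sqrt{\mathbb EA^2/3}\qquad\text{whenever }\mathbb EA^4\le3(\mathbb EA^2)^2.\tag{3}$$
For a procedure of cost $N$, integrating the tail gives
$$\mathbb P\{\tau>t\}\le\mathbb E\min\{1,\tau/t\}\le2\sqrt{N/t}.\tag{4}$$

Dealing a stream cyclically into finitely many subsequences produces independent streams, which we call *lanes*. We may also apply a fixed random map independently to consecutive blocks of $s$ items. A blind procedure on the resulting stream is blind on the original one, with cost multiplied by at most $s$, since each original item affects only one new item.

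**Lemma A.1 (Composition).** *Run blind procedures of cost at most $N$ successively, each with a fresh seed on the unread part of the stream. Suppose that the choice of the next procedure and the decision to stop depend only on earlier outputs. If the expected number of stages is at most $r$, the list of outputs is blind and has cost at most $4r^2N$.*

*Proof.* Condition on all items and seeds used before a given stage. The unread stream is still i.i.d. Either $U_i$ has been read, or it occupies a known position in the unread stream. In both cases, conditioning further on $U_i$ does not change the law of the next output. That law depends on the past only through the earlier outputs. By induction, every finite prefix of the list is independent of $U_i$, and hence so is the list.

The function $\min\{1,x/t\}$ is subadditive. Applying (4) conditionally at each stage gives $\mathbb P\{\tau>t\}\le2r\sqrt{N/t}$. ∎

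**Lemma A.2 (Cancellation).** *Let a proposal procedure on a stream $U$ have a discrete output $W$, possibly $\bot$. For $w\ne\bot$, define its influences*
$$g_{w,i}(u)=\mathbb P\{W=w\mid U_i=u\}-\mathbb P\{W=w\}.$$
*Suppose that a second procedure, given the run of the proposal, reads an independent stream $U'$ of the same law and outputs a sign $\Xi$. Assume that, under every law, $\Xi$ is fair conditionally on $U$ and the proposal's seed, and*
$$\mathbb E[\mathbf 1\{W=w\}\,\Xi\mid U_i'=u]=-g_{w,i}(u).\tag{5}$$
*Then a blind procedure outputs each $w\neq\bot$ with probability $\mathbb P\{W=w\}/2$, and otherwise outputs $\bot$. It reads at most twice the larger of the two numbers of items.*

*Proof.* Split the stream into two lanes and assign them to $U,U'$ in uniformly random order. Output $W$ if $\Xi=1$, and $\bot$ otherwise. Given that the $i$-th item of either lane equals $u$, the probability of output $w$ is
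$$\tfrac14\big(\mathbb P\{W=w\}+g_{w,i}(u)\big)+\tfrac14\big(\mathbb P\{W=w\}-g_{w,i}(u)\big).$$
This does not depend on $u$, and neither does the remaining probability of $\bot$. ∎

## Appendix B. Omitted Proofs in Section III

The results of Section IV used below are proved independently in Appendix C.

### A. Proof of Theorem III.1

Write labels and predictions as $\pm1$, and identify the shattered set with $\{1,\dots,d\}$. For $\theta\in[-1,1]^d$, let $\nu_\theta$ draw $X$ uniformly, draw $Y$ with mean $\theta_X$, and return the point mass at $(X,Y)$.

Put $b=1/(48\epsilon^2)-1$, so that $1/(96\epsilon^2)\le b\le1/\epsilon^2$. Let the variables $(1+\theta_x)/2$ be independent $\mathrm{Beta}(b/2,b/2)$. Then $\mathbb E\theta_x^2=1/(b+1)$ and $\mathbb E\theta_x^4=3/((b+1)(b+3))$. By (3), $\mathbb E|\theta_x|\ge4\epsilon$. The excess risk equals $\frac1{2d}\sum_x(|\theta_x|-\theta_xW(x))$, so accuracy gives
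$$b\,\mathbb E\sum_x\theta_xW(x)\ge2\epsilon bd\ge\frac d{48\epsilon}.\tag{6}$$

Among the first $t$ domains, let $n_x$ be the number with $X_i=x$, and let $s_x$ be the sum of their labels. Put $Q_x=s_x-(n_x+b)\theta_x$. Then
$$b\sum_x\theta_xW(x)=\sum_{i=1}^tW(X_i)(Y_i-\theta_{X_i})-\sum_xW(x)Q_x.\tag{7}$$

Fix $\theta$. Under the product of the laws of $W$ and $D_i$, the $i$-th summand is centered and has range of length two, conditionally on $(W,X_i)$. It is therefore 1-subgaussian. By (F1), its true mean is at most $\sqrt{2I(W;D_i)}$.

Let $\mathcal F_t$ be generated by the seed and the first $t$ domains. Given $\mathcal F_t$, the posterior of $\theta_x$ has mean $s_x/(n_x+b)$ and variance at most $1/(n_x+b)$. Thus $\mathbb E[Q_x\mid\mathcal F_t]=0$ and $\mathbb E[|Q_x|\mid\mathcal F_t]\le\sqrt{n_x+b}$. Since $W(x)\mathbf 1\{\tau\le t\}$ is $\mathcal F_t$-measurable,
$$-\mathbb E\sum_xW(x)Q_x\le\mathbb E\Big[\mathbf 1\{\tau>t\}\sum_x\sqrt{n_x+b}\Big]\le\mathbb P\{\tau>t\}\sqrt{d(t+bd)}.$$
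Here the probability includes the prior. Substituting both estimates into (7) and using (6) finishes the proof. ∎

### B. Proof of Theorem III.2

The lower bound follows by letting $t\to\infty$ in (1).

For the second upper bound, take one example $Z_i$ from each of $m=\lceil4\log|\mathcal H|/\epsilon^2\rceil$ domains. The exponential mechanism [13] outputs $h$ with probability proportional to $\exp(-\frac\epsilon2\sum_i\ell(h,Z_i))$. It is $\epsilon$-differentially private. The Gibbs variational formula and Hoeffding's lemma bound its expected excess risk by
$$\frac{2\log|\mathcal H|}{\epsilon m}+\sqrt{\frac{\log|\mathcal H|}{2m}}\le\epsilon.$$
Theorem IV.2 now gives the bound.

We turn to the first upper bound. Identify examples with equal loss vectors, leaving $K\le2^{|\mathcal H|}$ symbols. Take one example from each domain, and replace it with probability $1/2$ by a uniform symbol. The resulting law $p$ satisfies
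$$p_z\ge\frac1{2K},\qquad L(h)=\sum_z\ell(h,z)(2p_z-1/K).\tag{8}$$

**Pilot stage.** For each $z$, average $O(K^2\log(K/\epsilon))$ successive blind coins for the indicator of $z$, obtaining $\tilde p_z$. By Hoeffding's inequality, with probability at least $1-\epsilon/2$ all errors are at most $1/(4K)$. Call this event success.

Let $q$ be the probability vector proportional to $\max\{\tilde p_z,1/(4K)\}$. Always $q_z\ge1/(28K^2)$, and on success $q_z/p_z\in[1/3,3]$. By Lemma A.1, this stage is blind and has cost at most $C_{\mathcal H}/\epsilon$.

**Main stage.** Fix $q$ and an integer $m$. Turn each new domain into a symbol with a binary flag. With probability $1/2$, keep its symbol, which has law $p$, and attach flag 1. Otherwise draw a symbol from $q$ and attach flag 0. Given the whole symbol sequence, the flags are independent, and those attached to $z$ have mean $\theta_z=p_z/(p_z+q_z)$.

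Deal the flags attached to $z$ into $n_z=\lceil mq_z\rceil$ lanes. Run a blind coin for the identity function on every lane. Use **one common level $J$** for all lanes and all symbols, and otherwise independent seeds.

Given the symbols and $J$, the coins are independent, two-valued, and have means $\theta_z$. Their joint law is therefore a fixed product law. Now condition also on the flag of domain $i$. Its lane and its position in that lane do not depend on $J$. Only one factor of the product changes, and the other factors do not depend on $J$. Averaging over $J$ restores the changed factor, because that coin is blind. Hence the vector of coins is independent of the $i$-th symbol and flag, and so of $U_i$.

**Cost.** The stage ends when each $z$ has appeared $n_zT$ times, where $T=2^{J+2}-1$. Given $T$, the waiting time for $z$ has mean at most $2n_zT/q_z$ and variance at most $4n_zT/q_z^2$. The expected maximum is at most the largest mean plus the square root of the sum of the variances. Therefore
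$$\mathbb E[\tau\mid T]\le2T(m+28K^2)+56K^2\sqrt{T(m+K)}\le T(3m+CK^4).$$
Conditional Markov's inequality, followed by (4) for $T$, bounds the cost by $16(3m+CK^4)$.

**Accuracy.** Fix a function $f$ on $\mathbb R$ with bounded first and second derivatives that equals $\theta/(1-\theta)$ on $[1/4,3/4]$. Let $\bar V_z$ be the average of the coins for $z$, and put $\hat p_z=q_zf(\bar V_z)$. Output a minimizer over $\mathcal H$ of the expression in (8), with $\hat p$ in place of $p$.

Condition on a successful pilot, so that $p_z=q_zf(\theta_z)$. Taylor's theorem gives $|\mathbb E\hat p_z-p_z|\le Cq_z/n_z\le C/m$. The $\hat p_z$ are independent. By bounded differences, they are subgaussian with variance proxies $Cq_z^2/n_z\le Cq_z/m$.

The loss class has VC dimension at most $d$. Thus (F2) applies to $\sum_z\ell(h,z)(\hat p_z-\mathbb E\hat p_z)$ with $\sigma=C/\sqrt m$. Including pilot failure, the expected excess risk is at most
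$$C\sqrt{d/m}+CK/m+\epsilon/2.$$
Take $m$ to be a sufficiently large multiple of $d/\epsilon^2+K/\epsilon$, and combine the two stages by Lemma A.1. ∎

### C. Proof of Theorem III.3

**Finite dimension.** We may assume $\epsilon\le1/10$. Take $s,\eta$ and the algorithm of (F3) with $\gamma=\epsilon/4$, extended arbitrarily to unrealizable samples. From each block of $s$ domains, take one unlabeled point per domain, attach independent uniform labels, and run that algorithm. This produces an i.i.d. stream of predictors.

Fix $h\in\mathcal H$ with excess risk at most $\epsilon/4$. The random labels agree with $h$ with probability $2^{-s}$, independently of the points. By (F3), the stream has an atom $w$ of mass at least $\eta2^{-s}$ whose disagreement probability with $h$ is at most $\epsilon/4$.

Run the sampler of Theorem IV.3 successively $r=\lceil6\cdot4^s\eta^{-2}\log(4/\epsilon)\rceil$ times. Its list of outputs contains $w$ with probability at least $1-\epsilon/4$. Discard failures and add the two constant predictors. Then learn this list to accuracy $\epsilon/4$, using the second upper bound of Theorem III.2.

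The total expected excess risk is at most $\epsilon$. The list has at most $r+2$ members, so all stage costs are bounded independently of $\nu$. Lemma A.1 gives blindness and finite cost.

**Infinite dimension.** Fix a blind $\epsilon$-learner and positive integers $t,r,b$. We use point-mass domains on a long ordered sequence of points from (F4). For a sequence $S$ of $t$ labeled points, define
$$q_S(u,v)=\mathbb P\{W(u)\ne W(v),\ \tau\le t\mid\text{the first }t\text{ domains are }S\}.$$
This probability is over the seed alone and does not depend on $\nu$.

Color each set of at most $t+2$ points by the table of values $\lfloor b\,q_S(u,v)\rfloor$. Here $u$, $v$ and the points of $S$ range over the set and are indexed by their ranks, and all labelings of $S$ are included. The number of colors depends only on $t$ and $b$. By Ramsey's theorem, there are $2rb$ points on which the color depends only on the size of the set.

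For each $S$ on these points, it follows that $q_S(u,v)$ varies by at most $1/b$ over distinct $u,v$ in any interval containing no point of $S$.

Let $\nu$ choose one of the $2rb$ points uniformly, labeled 1 in the first half and 0 in the second. This distribution is realizable. Divide the points into $2r$ consecutive windows $B_a$ of size $b$. Let $\bar W_a$ be the average of $W$ on $B_a$, and put $\Delta_a=|\bar W_{a+1}-\bar W_a|$ for $a<2r$. Then
$$L(W)=\frac12-\frac1{2r}\sum_{a\le r}(\bar W_a-\bar W_{a+r})\ge\frac12-\frac12\min\Big\{1,\sum_a\Delta_a\Big\}.\tag{9}$$

Let $S$ now denote the first $t$ domains. Call $a$ *occupied* if $B_a\cup B_{a+1}$ contains a point of $S$. With $\delta_{uv}=\mathbf 1\{W(u)\ne W(v)\}$, we have the identity
$$b^2\Delta_a^2=\sum_{u\in B_a,\,v\in B_{a+1}}\delta_{uv}-\frac12\sum_{u,v\in B_a}\delta_{uv}-\frac12\sum_{u,v\in B_{a+1}}\delta_{uv}.$$
If $a$ is unoccupied, the values $q_S(u,v)$ with $u\ne v$ in these sums lie in some interval $[q_0,q_0+1/b]$ with $0\le q_0\le1$. Hence
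$$\mathbb E[\Delta_a^2\mathbf 1\{\tau\le t\}\mid S]\le q_0+\frac1b-q_0\Big(1-\frac1b\Big)\le\frac2b.$$
The sum $\Gamma$ of the unoccupied $\Delta_a$ thus satisfies $\mathbb E[\Gamma\mathbf 1\{\tau\le t\}]\le2r\sqrt{2/b}$.

Let $a^*$ be the first maximizer of $\Delta_a$. It is a function of $W$, so blindness and a union bound show that it is occupied with probability at most $t/r$. At most $2t$ indices are occupied. When $a^*$ is unoccupied, we therefore have $\sum_a\Delta_a\le(2t+1)\Gamma$. By (9),
$$2\epsilon\ge2\,\mathbb EL(W)\ge\mathbb P\{\tau\le t\}-\frac tr-2r(2t+1)\sqrt{2/b}.$$
Letting $b\to\infty$ and then $r\to\infty$ gives $\inf_\nu\mathbb P\{\tau\le t\}\le2\epsilon$. ∎

## Appendix C. Omitted Proofs in Section IV

### A. Proof of Theorem IV.1

By (3), $a_n\ge1/\sqrt{3n}$. The mean in Step 3 therefore has absolute value at most $|\alpha|\sqrt{3M}/(1-2^{-1/2})\le1$. Levels $0,\dots,J+1$ contain $T$ items. Since $\mathbb P\{J\ge j\}=2^{-j/2}$, we have $\mathbb P\{T>t\}\le\sqrt{4M/t}$.

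Condition on $J=j$ and on the chosen children. The pairs $(v,v')$ are disjoint, so the $\xi_v$ are independent fair signs, and $\Xi$ is fair. By symmetry,
$$\mathbb E\Big[\operatorname{sgn}\Big(\sum_u\xi_u\Big)\Bigm|\xi_v\Big]=a_n\xi_v.$$
Write $e_i=\phi(U_i)-\mathbb E\phi(U_1)$. Conditioning further on $U_i$ affects at most one sign $\xi_v$. Its mean becomes $e_i$ if $i=v$, and $-e_i$ if $i=v'$.

Let $i$ lie at level $j$. The event $J=j$ contributes $\alpha2^{-j}e_i$ to $\mathbb E[\Xi\mid U_i]$. If $j\ge1$, the event that $J=j-1$ and $i$ is the chosen child contributes $-\frac12\alpha2^{-(j-1)}e_i$. There are no other contributions. The two terms cancel unless $i$ is a root, which proves (2). ∎

### B. Proof of Theorem IV.2

Put $M=\max\{m,\lceil200m^2\kappa^2\rceil\}$. The proposal forms $S$ from $m$ distinct positions among $U_1,\dots,U_M$, chosen uniformly and in uniform order, and draws $W\sim A(\cdot\mid S)$. Let $S^{k\to u}$ denote $S$ with its $k$-th entry replaced by $u$. The influences are
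$$g_{w,i}(u)=\frac{\mathbf 1\{i\le M\}}M\sum_{k=1}^m\big(\mathbb EA(w\mid S^{k\to u})-\mathbb P\{W=w\}\big).$$

Given $(S,W)$, run the eraser on $U'$ with $M$ roots and
$$\phi(u)=\frac1{2m\sinh\kappa}\sum_{k=1}^m\Big(\frac{A(W\mid S^{k\to u})}{A(W\mid S)}-e^{-\kappa}\Big),\qquad\alpha=-\frac{2m\sinh\kappa}M.$$
Privacy gives $0\le\phi\le1$. Since $(12\sinh\kappa)^2\le200\kappa^2$, we also have $|\alpha|\le1/(6\sqrt M)$.

Multiply (2) by $\mathbf 1\{W=w\}$ and average over $(S,W)$. The denominator $A(w\mid S)$ cancels; if it is zero, privacy makes the numerator zero as well. Averaging $\mathbb EA(w\mid S^{k\to u})$ over $u$ gives $\mathbb P\{W=w\}$, so we obtain (5).

Lemma A.2 yields a blind procedure of cost at most $8M$. It succeeds with probability $1/2$ and has the required law on success. Repeat it until success and apply Lemma A.1. ∎

### C. Proof of Theorem IV.3

Put $M=192^2$, and split each of $U$ and $U'$ into lanes $0,1,\dots,M$.

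**Proposal.** Choose a uniform nonzero lane of $U$, and choose $n\ge4$ with probability $2/((n-1)(n-2))$. Pick a uniform position among the first $n$ items of this lane. Let $W$ be its value if that value occurs exactly four times among these items, and let $W=\bot$ otherwise. Almost surely, $W$ is an atom or $\bot$.

Fix an atom $w$ of mass $p$, and put $q=1-p$, with $0^0=1$. The probability of choosing $n$ and obtaining $w$ is
$$F_n(p)=\frac2{(n-1)(n-2)}\binom{n-1}3p^4q^{n-4}=\frac{n-3}3\,p^4q^{n-4}.$$
Summing over $n$ gives $\mathbb P\{W=w\}=p^2/3$.

For a given lane and $n$, the output probability is a symmetric multi-affine function of the $n$ indicators of $w$. Each of these items therefore accounts for a fraction $1/n$ of $F_n'(p)$. Consequently, item $i$ of a nonzero lane has influence
$$\frac{p^2}{3M}\,\rho_i\,(\mathbf 1\{u=w\}-p),\qquad\rho_i=\sum_{n\ge\max\{i,4\}}\frac{n-3}n\big[4pq^{n-4}-(n-4)p^2q^{n-5}\big].\tag{10}$$
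The second term is zero for $n=4$. Items of lane 0 have no influence.

**An unbiased weight.** If $W\ne\bot$, the proposal continues as follows. Draw $s\in\{1,2\}$ and $e\in\{0,1\}$ independently and uniformly. Read lane 0 of $U$ until $W$ has appeared $s$ times, and let $a$ count the other items read. Given $W=w$, the value $a$ has probability $pq^a$ if $s=1$, and $(a+1)p^2q^a$ if $s=2$. Set
$$n'=2a+e+s+3,\qquad b=a+e+1,\qquad\gamma=\begin{cases}\dfrac{16(n'-3)}b,&s=1,\\[2mm]-\dfrac{4(n'-3)(n'-4)}{(a+1)b},&s=2.\end{cases}$$
Then $b\le n'$, $n'-3\le2b$ and $n'-4\le2(a+1)$, so $|\gamma|\le32$.

The map $(a,e)\mapsto2a+e$ is a bijection onto the nonnegative integers, and $a+b-1=n'-s-3$. The cases $s=1$ and $s=2$ therefore give the two terms of $\rho_i$, respectively, in the identity
$$\mathbb E\Big[\gamma\,\frac b{n'}\,q^{b-1}\mathbf 1\{i\le n'\}\Bigm|W=w\Big]=\rho_i.\tag{11}$$

**Cancellation.** If $W=\bot$, let $\Xi$ be an independent fair sign. Otherwise form a stream of $b$-tuples from $U'$. For $1\le l\le M$, tuple $l$ consists of the items at a uniformly chosen $b$-subset of the first $n'$ positions of lane $l$. The later tuples are consecutive blocks of lane 0. Given these choices, the tuples are i.i.d.

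Run the eraser on the tuples with $M$ roots, with $\phi$ the indicator that a tuple contains $W$, and with $\alpha=-\gamma/M$. This strength is allowed because $32/M=1/(6\sqrt M)$.

Condition on a run of the proposal with $W=w$. Fixing one entry of a tuple at $u$ changes the mean of $\phi$ by $q^{b-1}(\mathbf 1\{u=w\}-p)$. Item $i$ of a nonzero lane belongs to a root with probability $\mathbf 1\{i\le n'\}\,b/n'$, and is otherwise unused. Items of lane 0 never belong to a root. Thus (2), (10) and (11) give (5). Lemma A.2 yields a blind procedure that outputs $w$ with probability $p^2/6$.

**Cost.** Let $T$ be the number of tuples read by the eraser. It is independent of the proposal. Since $a+s\le n'$, the total number of items read is at most $2(M+1)(n+n'T)$, where we put $n'=0$ if $W=\bot$.

The quantity $\mathbb E\sqrt n$ is a finite universal constant. Also $\mathbb E[n'\mid W=w]\le4/p+6$. Summing over atoms, with masses $p_w$, gives
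$$\mathbb E\sqrt{n'}\le\mathbb En'\le\sum_w\frac{p_w^2}3\Big(\frac4{p_w}+6\Big)\le\frac{10}3.$$
Finally, $\mathbb P\{n>t\}\le\mathbb E\sqrt n/\sqrt t$ and $\mathbb P\{n'T>t\}\le\sqrt{4M/t}\;\mathbb E\sqrt{n'}$. The cost is therefore bounded by a universal constant. ∎

## Appendix D. Further Discussions

Independence from single samples controls expected generalization gaps but not their higher moments [4]. For finite classes, we can obtain joint independence from any prescribed number of domains with the same tail exponent.

**Proposition D.1.** *For every finite $\mathcal H$, $\epsilon>0$ and $k\ge1$, there is an $\epsilon$-learner of finite cost whose output is independent of $(U_i)_{i\in A}$ for every $\nu$ and every index set $A$ with $|A|\le k$.*

*Proof.* We isolate linear terms by interpolation, as in Pisier's bound for the Rademacher projection. Choose distinct $r_0,\dots,r_k\in[0,1]$ and weights $\lambda_l$ such that $\sum_l\lambda_lP(r_l)=P'(0)$ for all polynomials $P$ of degree at most $k$. Put $\Lambda=\sum_l|\lambda_l|$.

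Modify the eraser with $M=1$ and $\alpha=1/6$ as follows. Draw $l$ with probability $|\lambda_l|/\Lambda$, multiply the means in Step 2 by $r_l$, and multiply the output by $\operatorname{sgn}\lambda_l$.

Given $(U_i)_{i\in A}$, $l$, the level and the chosen children, the signs $\xi_v$ are independent, and at most $k$ of them are biased. The mean of $\operatorname{sgn}\sum_v\xi_v$ is thus a polynomial in $r_l$ of degree at most $k$. The signed average over $l$ extracts $1/\Lambda$ times its linear coefficient. That coefficient is the sum of the single-item contributions computed in Appendix C-A. Hence
$$\mathbb E[\Xi\mid(U_i)_{i\in A}]=\frac{\mathbf 1\{1\in A\}}{6\Lambda}\big(\phi(U_1)-\mathbb E\phi(U_1)\big).$$

Rounding $\phi(U_1)-6\Lambda\Xi$ to $\pm(6\Lambda+1)$ gives an unbiased estimator that is independent of any $k$ items jointly. Run finitely many such estimators on separate lanes with independent seeds. Conditioning on any $k$ items leaves their joint law unchanged.

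For each $h\in\mathcal H$, average enough estimators with $\phi=\ell(h,\cdot)$ that the expected maximum error is at most $\epsilon/2$, and output the minimizer. With $Q$ lanes in total, a union bound gives cost at most $4Q^3$. ∎

All of our independence statements concern the released model $W$. They do not extend to the pair $(W,\tau)$, so the number of domains read is treated as internal to the learner.
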